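# Exclusion Restrictions in Competing Risks with Many Small Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Two binary exclusion restrictions can identify and test an Archimedean competing-risks model when covariate cells are large. This paper asks what remains when the exclusions hold only within many small strata, each with its own unrestricted continuous margins. For a strict real-analytic generator, we prove that a bounded moment restriction free of the margins exists at some finite cell size if and only if the copula is algebraic or the generator has a rational derivative. The classification allows any bounded function of the exact event times and causes. In an ordered copula family, with strata whose margins fill an open set, the same condition decides whether some finite cell size locally identifies the parameter from the causes, the order of events, and a finite time grid. A positive Clayton parameter is identified in this sense exactly when it is rational. Frank and Gumbel parameters other than independence never are. Where the condition fails, even exact times do not permit uniformly consistent estimation at a fixed cell size.

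**Keywords:** competing risks; exclusion restrictions; Archimedean copula; incidental parameters; functional differencing; iterated integrals.

## 1. Introduction

The time and cause of a first event do not determine the dependence between latent durations (Tsiatis, 1975). Exclusion restrictions can supply the missing information, but an exclusion is often credible only among individuals who are alike in other respects. Conditioning makes the assumption easier to defend and leaves fewer observations in each cell. In a matched design, the number of strata grows while every cell stays small. Can the exclusions then still identify the dependence, and do they still imply equalities that can be tested?

We study this question in the model of Akhmedov (2026). Each of two binary covariates affects one latent margin only, and the durations share an Archimedean survival copula with generator $\phi$. If the four cells are numbered cyclically, their overall survival probabilities satisfy

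$$\phi(\pi_1)+\phi(\pi_3)=\phi(\pi_2)+\phi(\pi_4).$$

That paper derives identification and a specification test from this equation and its cause-specific counterparts. Its Section 5.1 observes that stratification fragments the cells, so that the least exposed cell limits the procedure.

The difficulty is that a small cell reveals little about $\pi_c$, and errors in a nonlinear transformation need not average out across strata. We therefore look for a function of one stratum's data whose mean is zero for all values of the four margins. Two constructions are available. If the copula is algebraic, the displayed equation implies a polynomial equation. If $\phi'$ is rational, its time derivative becomes polynomial after denominators are cleared. The main result is that these are the only cases among strict analytic generators, whatever the cell size and however times and causes are used.

The closest work concerns exclusions with large cells. Hiabu, Lo, and Wilke (2025) use two continuous excluded covariates, and Akhmedov (2026) uses two categorical ones. Tedesco (2026) identifies the whole generator from one exclusion, under a boundary condition when the covariate is categorical. His stratified extension has a fixed number of strata and estimates a survival curve in every cell. These identification results take the law within each cell as known. Here only a mixture over strata of small-sample laws is available.

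The problem is thus one of incidental parameters (Neyman and Scott, 1948), and the search for moment functions is functional differencing (Bonhomme, 2012). In binary panels, Chamberlain (2010) singles out the logistic link with two periods, and Davezies, D'Haultfœuille, and Mugnier (2023) find further links with more periods. Charbonneau (2017) removes two-way logit effects using $2\times2$ tables. We borrow Chamberlain's convexity argument for passing from linear independence to nonidentification. Our incidental parameters, however, are functions, and the outcomes are continuous. To establish linear independence we express the probabilities of event orderings as iterated integrals in the sense of Chen (1957), and classify the closed differential forms that could create relations among them.

The paper makes four contributions. First, it classifies the strict analytic generators that admit a moment restriction at some cell size. Second, it shows that this classification governs local identification from ordered and grouped event data when strata are sufficiently heterogeneous. Third, it proves that exact times cannot restore uniform consistency outside the class. Fourth, it gives procedures for small cells, including a closed-form Ali–Mikhail–Haq estimator that needs one individual per cell and a sign condition on the contrasts.

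Section 2 states the characterization and its consequences. Section 3 gives the procedures, Section 4 treats the standard families, and Section 5 discusses scope. Proofs are in Appendix A.

## 2. Observable content of small strata

### 2.1 Archimedean model and strata

Let $T=\min(T_1,T_2)$, and let $J\in\{1,2\}$ be the observed cause. Number the values $(a,b)$ of the two covariates as

$$1=(0,0),\qquad 2=(0,1),\qquad 3=(1,1),\qquad 4=(1,0).$$

In cell $(a,b)$ of a stratum,

$$\Pr(T_1>s,T_2>t)=C\{S_1(s\mid a),S_2(t\mid b)\},\qquad C(u,v)=\phi^{-1}\{\phi(u)+\phi(v)\}.\tag{2.1}$$

The four margins form the stratum's *profile* $m$. They are arbitrary continuous survival functions of positive finite random variables, and profiles carry the uniform topology. There are $K$ independent strata with a common copula and possibly different profiles. Each cell of each stratum contains $k$ individuals, independent given the profile.

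**Assumption 1 (strict analytic generator).** The generator is convex and real analytic on $(0,1)$, with $\phi'<0$, $\phi(1-)=0$, and $\phi(0+)=\infty$.

Write $\pi_c(t)=\Pr(T>t)$ and $F_{j,c}(t)=\Pr(T\le t,J=j)$ in cell $c$. Put $\alpha_a=\phi\{S_1(\cdot\mid a)\}$ and $\beta_b=\phi\{S_2(\cdot\mid b)\}$. While $\pi_c>0$, the copula-graphic identities (Rivest and Wells, 2001) read

$$\phi(\pi_c)=\alpha_a+\beta_b,\qquad -\phi'(\pi_c)\,dF_{1,c}=d\alpha_a,\qquad -\phi'(\pi_c)\,dF_{2,c}=d\beta_b.\tag{2.2}$$

Whenever the vector $\pi(t)$ is in $(0,1)^4$, it therefore lies on

$$V=\{u\in(0,1)^4:\phi(u_1)+\phi(u_3)=\phi(u_2)+\phi(u_4)\}.\tag{2.3}$$

**Assumption 2 (ordered family).** The generators $\phi_\theta$, indexed by an open interval, satisfy Assumption 1, and $C_\theta(u,v)$ is continuous in $\theta$. For $\theta>\theta'$, the ratio $\phi'_{\theta'}/\phi'_\theta$ is strictly increasing.

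### 2.2 Moment restrictions and records

A *moment restriction* is a bounded measurable function $h$ of the $4k$ pairs $(T,J)$ in one stratum such that $Eh=0$ under (2.1) for every profile. We require $Eh\ne0$ for at least one choice of four cell laws with continuous durations. This excludes identities that hold without the model.

Fix a grid of time nodes $0<t_1<\dots<t_\ell$, possibly empty. The *record* of a stratum lists the labels $(j,c)$ of its events in time order and marks the positions of the nodes in that list. There are finitely many records. We write $\mathbf P(m)$, or $\mathbf P_\theta(m)$, for their probability vector. The empirical survival and cause-specific moments of Akhmedov (2026) are functions of the record.

### 2.3 Single crossing in small cells

Suppose $\phi'_{\theta_0}=-p/q$, where $p,q$ are coprime polynomials that are positive on $(0,1)$. Define

$$D=\int(\pi_1-\pi_2)\{p(\pi_1)q(\pi_2)\,dF_{1,1}-p(\pi_2)q(\pi_1)\,dF_{1,2}\},\qquad I=\int(\pi_1-\pi_2)^2\pi_2\,dF_{1,1}.\tag{2.4}$$

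**Proposition 1 (single crossing).** Under Assumption 2, let $k\ge k_0=\max(3,\deg p+2,\deg q+1)$. Then $D$ and $I$ are means of functions of the record. If the stratum is generated at $\theta_0$, then $D=0$. If it is generated at $\theta\ne\theta_0$, then $(\theta-\theta_0)D\ge0$, with strict inequality when $I>0$.

The sign does not depend on the direction of the covariate effect. Strata with opposite effects therefore cannot cancel.

### 2.4 Observable characterization

A function $f$ is *algebraic* if $R(x,f(x))\equiv0$ for some nonzero polynomial $R$.

**Condition D (differencing).** The copula $C$ is algebraic, or $\phi'$ is a rational function.

**Proposition 2 (linear independence).** Suppose Assumption 1 holds and Condition D fails. For every $k$ and every grid, the coordinates of $\mathbf P(m)$ are linearly independent on every nonempty open set of profiles.

**Theorem 1 (necessary and sufficient condition).** Under Assumption 1, a moment restriction exists for some finite $k$ if and only if Condition D holds. In that case, for some $k$, there is a restriction that uses only the order of the $4k$ durations.

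Sufficiency follows from the two polynomial constructions. For necessity, a random change of the time scale reduces an arbitrary moment function to a function of the record, and Proposition 2 applies. In particular, observing causes does not enlarge the class of generators that admit restrictions.

### 2.5 Identification

Let the profiles be independent draws from a law $G$, and let the true parameter be $\theta_0$. For a fixed grid, let $\Theta_k$ be the set of $\theta$ at which some profile law reproduces the true distribution of the record.

**Assumption 3 (heterogeneous strata).** The support of $G$ contains a nonempty open set of profiles.

**Theorem 2 (identification dichotomy).** Suppose Assumptions 2 and 3 hold.

(i) If $\phi'_{\theta_0}$ is rational, then $\Theta_k=\{\theta_0\}$ for $k\ge k_0$.

(ii) If $C_{\theta_0}$ is algebraic, then $\theta_0$ is an isolated point of $\Theta_k$ for all sufficiently large $k$.

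(iii) Otherwise, for every $k$, the set $\Theta_k$ contains an open interval around $\theta_0$. Moreover, every record distribution sufficiently close to the true one is generated by the model at every $\theta$ sufficiently close to $\theta_0$.

Part (iii) is also a loss of refutability. If a sufficiently small fraction of strata violate the exclusions in an arbitrary way, the distribution of records remains exactly compatible with the model.

### 2.6 Exact event times

Two profiles differ by a *change of clock* if they trace the same curve in $[0,1]^4$ as $t$ runs over $[0,\infty]$. Let $\mathcal M$ be a set of profiles that has nonempty interior and is closed under changes of clock. For example, $\mathcal M$ may require both marginal contrasts to exceed $1/2$ at some time.

**Theorem 3 (no uniform power).** Suppose Assumption 2 holds and Condition D fails at $\theta_0$. For every $k$ there is $\delta>0$ such that the following holds for all $K$ and all $\theta$ with $|\theta-\theta_0|<\delta$. If a test based on exact times and causes rejects with probability at most $\alpha$ at $\theta_0$ for all profiles in $\mathcal M^K$, then the infimum of its power at $\theta$ over $\mathcal M^K$ is at most $\alpha$.

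No estimator is therefore consistent uniformly over these profiles at both $\theta_0$ and a nearby $\theta\neq\theta_0$. The example of $\mathcal M$ shows that the failure persists under strong contrasts.

## 3. Statistical procedure

### 3.1 One individual per cell

The Ali–Mikhail–Haq generator is $\phi_\theta(u)=\log\{(1-\theta+\theta u)/u\}$, with $-1<\theta<1$. Take $k=1$ and fix a time $t$. Let $A$ be the set of cells whose individual has failed by $t$, and put

$$X=\mathbf 1_{A=\{1\}}+\mathbf 1_{A=\{3\}}-\mathbf 1_{A=\{2\}}-\mathbf 1_{A=\{4\}},\qquad Y=\mathbf 1_{A=\{1,3\}}-\mathbf 1_{A=\{2,4\}}.$$

**Proposition 3 (matched quadruples).** For every profile, $E\{X+(1-\theta)Y\}=0$. Suppose further that profiles are i.i.d., their margins at $t$ lie in $(0,1)$, and

$$\{S_1(t\mid1)-S_1(t\mid0)\}\{S_2(t\mid1)-S_2(t\mid0)\}\ge0,$$

with strict inequality with positive probability. With bars denoting averages over strata, $\widehat\theta=1+\bar X/\bar Y$ satisfies

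$$\sqrt K(\widehat\theta-\theta)\ \Rightarrow\ N\!\left(0,\frac{EX^2+(1-\theta)^2EY^2}{(EY)^2}\right).\tag{3.1}$$

### 3.2 Confidence sets and specification tests

Let $h_\theta$ be a moment restriction at $\theta$ with $|h_\theta|\le b_\theta$. Retain $\theta$ when

$$|\bar h_\theta|\le b_\theta\sqrt{2\log(2/\alpha)/K}.\tag{3.2}$$

By Hoeffding's inequality, the true value is retained with probability at least $1-\alpha$ for every $K$ and all profiles. An empty set rejects the model at level $\alpha$.

For the Ali–Mikhail–Haq family, Proposition 1 supplies $h_\theta$ for all $\theta$ with $k=3$. If profiles are i.i.d. and $\Pr(I>0)>0$, each false value is rejected with probability tending to one. No sign condition is needed.

### 3.3 Cells of logarithmic size

When Condition D fails, approximate differencing is still possible. We use unbiased estimation of a polynomial approximation, as in Cai and Low (2011).

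**Proposition 4 (approximate differencing).** Under Assumption 1, fix a compact interval $\mathcal U\subset(0,1)$. There are constants $c_1,c_2>0$ and functions $\widehat\phi_k$ such that, for $N\sim\mathrm{Binomial}(k,u)$ and all $u\in\mathcal U$,

$$|E\widehat\phi_k(N)-\phi(u)|\le c_1e^{-c_2k},\qquad \operatorname{Var}\widehat\phi_k(N)\le c_1/k.$$

Suppose all cell survivals at a node lie in $\mathcal U$. The cross-difference in (2.3), averaged over strata, can then be estimated with mean squared error $O\{(kK)^{-1}+e^{-2c_2k}\}$. This is the parametric order in the total sample size once $k$ exceeds a constant multiple of $\log K$.

## 4. Standard copula families

**Corollary 1.** In the families of Table 1, Condition D holds exactly at the listed parameter values.

**Table 1. Parameter values admitting a moment restriction.**

| Family | Generator | Range | Condition D |
|---|---|---|---|
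| Ali–Mikhail–Haq | $\log\{(1-\theta+\theta u)/u\}$ | $-1<\theta<1$ | all $\theta$ |
| Clayton | $u^{-\theta}-1$ | $\theta>0$ | rational $\theta$ |
| Joe | $-\log\{1-(1-u)^\theta\}$ | $\theta>1$ | rational $\theta$ |
| Frank | $-\log\{(e^{-\theta u}-1)/(e^{-\theta}-1)\}$ | $\theta\ne0$ | none |
| Gumbel | $(-\log u)^\theta$ | $\theta>1$ | none |

These families satisfy Assumption 2 on each interval in their range, so Theorems 2 and 3 apply.

The simulations of Akhmedov (2026) use Clayton parameters $2$ and $1/2$, both of which satisfy Condition D. For $\theta=2$, clearing denominators in (2.3) gives a restriction with $k=2$. For $\theta=1/2$, the product of the eight expressions $u_1^{-1/2}\pm u_2^{-1/2}\pm u_3^{-1/2}\pm u_4^{-1/2}$ is a polynomial of degree four in each $1/u_c$, so $k=4$ suffices.

Neither branch of Condition D contains the other. The Clayton copula with $\theta=1/2$ is algebraic, but its $\phi'$ is not rational. Conversely, $\phi(u)=1/u-1-\log u$ has a rational derivative. Its copula satisfies $2/u-1/C(u,u)\sim\log u$ as $u\downarrow0$, which is impossible for an algebraic function.

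## 5. Scope, interpretation, and extensions

### 5.1 What the negative results cover

Theorem 1 concerns equalities. Inequalities can remain informative when Condition D fails: Proposition 1, for instance, compares any Clayton parameter with an integer. We do not quantify the intervals in Theorems 2 and 3, and Proposition 4 suggests that they shrink quickly as $k$ grows.

Theorem 2(iii) gives exact observational equivalence for records. For exact times, Theorem 3 gives failure of uniform inference, and we do not claim nonidentification at each fixed $G$. Its proof uses the freedom of each stratum to have its own clock. Common smoothness bounds on the margins would define a different problem.

### 5.2 Design and copula family

The negative results also hold for cells with at most $k$ individuals, since such data are obtained by discarding observations. Larger covariate tables and nonanalytic generators are not classified here, and the procedures assume that there is no right censoring.

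With small cells, the choice of family determines whether exact differencing is possible. Among the families in Table 1, only Ali–Mikhail–Haq permits it throughout its parameter range. That family allows only moderate dependence, so its use needs substantive justification.

## Appendix A. Proofs

### A.0 Two preliminary facts

**Lemma A.0.** Let $P$ be a polynomial of degree at most $k$ in each of four variables. At a node $t$, the value $P\{\pi(t)\}$ is the mean of a function of the record. If the degree in $u_c$ is at most $k-1$, so is $\int P(\pi)\,dF_{j,c}$. The function for $\int P(\pi)\,d\pi_c$ needs only the order of the durations.

**Proof.** The monomial $\prod_d\pi_d(t)^{i_d}$ is the probability that $i_d$ designated individuals in each cell $d$ survive $t$. Its integral against $dF_{j,c}$ is the probability that one further individual in cell $c$ fails from cause $j$ before all of them. Average the indicators over designations and take linear combinations. Sum over $j$ for the last statement. $\square$

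**Lemma A.1.** The following are equivalent: (a) $C$ is algebraic; (b) a nonzero analytic algebraic function on $(0,1)^4$ vanishes on $V$; (c) a nonzero polynomial vanishes on $V$.

**Proof.** Under (a), the function $C(u_1,u_3)-C(u_2,u_4)$ gives (b). A function as in (b) satisfies a polynomial equation with nonzero constant coefficient, and that coefficient gives (c).

Given $R$ as in (c), divide out powers of $u_1-1$ so that $R(1,\cdot)\ne0$. Letting $u_1\uparrow1$ along $V$ yields $R(1,u,C(u,v),v)=0$, which is (a). $\square$

Under Assumption 1 the copula has a density, so ties between latent times have probability zero. Ties with nodes also have probability zero. By weak convergence, $\mathbf P_\theta(m)$ is continuous in $m$, and jointly continuous under Assumption 2.

### A.1 Proof of Proposition 1

Estimability follows from Lemma A.0. Since $\phi_{\theta_0}(0+)=\infty$, we have $q(0)=0$. Times at which $\pi_1\pi_2=0$ thus contribute nothing to $D$ or $I$. With $\rho=\phi'_{\theta_0}/\phi'_\theta$, identity (2.2) at $\theta$ gives

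$$D=\int_{\{\pi_1\pi_2>0\}}(\pi_1-\pi_2)\{\rho(\pi_1)-\rho(\pi_2)\}\,q(\pi_1)q(\pi_2)\,d\alpha_0.$$

The function $\rho$ is constant at $\theta_0$, strictly increasing for $\theta>\theta_0$, and strictly decreasing for $\theta<\theta_0$. If $I>0$, the set where $\pi_1\ne\pi_2$ and $\pi_1\pi_2>0$ has positive $d\alpha_0$-measure. $\square$

### A.2 Closed polynomial forms

Throughout this subsection Condition D fails. Regard $z=(\alpha_0,\alpha_1,\beta_0,\beta_1)$ as a free point of $\mathcal B=(0,\infty)^4$. Let $\psi=\phi^{-1}$ and $y=1/\phi'$, so that $\psi'=y\circ\psi$. For $c=(a,b)$ put

$$u_c=\psi(\alpha_a+\beta_b),\qquad y_c=y(u_c),\qquad \omega_{1,c}=-y_c\,d\alpha_a,\qquad \omega_{2,c}=-y_c\,d\beta_b.$$

The map $z\mapsto u$ is a submersion onto the connected analytic manifold $V$. Along a profile, $\omega_{j,c}=dF_{j,c}$ by (2.2). Set

$$\Gamma=y'/y,\qquad \Gamma_c=\Gamma(u_c),\qquad r=y_2/y_1,\qquad s=y_4/y_1.$$

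We use two independence facts. By Lemma A.1, the functions $u_1,\dots,u_4$ on $V$ are algebraically independent; let $\mathbb K$ be the field they generate. Also, any three of them are local coordinates on $V$. Hence, if $y$ is transcendental, $u_c$ and $y_c$ are algebraically independent over the meromorphic functions of any two other coordinates.

**Lemma A.2 (rescaling).** Suppose $y$ is transcendental and $y'=\gamma y+\kappa$, with $\gamma$ algebraic and $\kappa$ constant. Let $v\ne0$ solve $v'=\gamma v$, and let $\chi'=1/v$. Write $v_c=v(u_c)$ and $\chi_c=\chi(u_c)$. If a polynomial $R(u;y_1,\dots,y_4)$, homogeneous in its last four arguments, vanishes on $V$, then

$$R(u;v_1,\lambda v_2,\lambda v_3,v_4)=0,\qquad \lambda=\frac{\chi_3-\chi_2}{\chi_4-\chi_1},$$

for all $u\in(0,1)^4$ with $u_4\ne u_1$.

**Proof.** The function $\gamma=(y'-\kappa)/y$ is analytic on $(0,1)$. We have $\psi^{(n)}=p_n(\psi,\psi')$, where

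$$p_0=u,\qquad p_{n+1}=y\{\partial_u+(\gamma y+\kappa)\partial_y\}p_n.$$

Thus $p_n$ is a polynomial in $y$ of degree at most $n$ with algebraic coefficients. Its term $a_n(u)y^n$ does not involve $\kappa$. The same recursion shows that the $n$th derivative of $\chi^{-1}$ at $\chi(u)$ is $a_n(u)v(u)^n$.

Expand $R=0$ in $\varepsilon=\alpha_1-\alpha_0$ with $u_1,u_2$ fixed. If $R$ has homogeneous degree $d$, the coefficient of $\varepsilon^n$ is a polynomial in $(y_1,y_2)$ of degree at most $n+d$, with coefficients algebraic in $(u_1,u_2)$. By transcendence it is the zero polynomial, and so is its part of degree $n+d$.

Evaluate these top-degree parts at $(v_1,\lambda v_2)$ for an arbitrary real $\lambda$. They are the Taylor coefficients of $R(u;v_1,\lambda v_2,\lambda v_3,v_4)$ along

$$u_4=\chi^{-1}(\chi_1+\varepsilon),\qquad u_3=\chi^{-1}(\chi_2+\lambda\varepsilon).$$

The conclusion therefore holds on an open set. Multiply by $(\chi_4-\chi_1)^d$ and continue analytically. $\square$

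**Lemma A.3.** If $y$ is transcendental, then $\mathbb K(r,s,y_3/y_1)$ has transcendence degree at least two over $\mathbb K$.

**Proof.** The functions $u_1,u_2,u_4,r,s$ are algebraically independent. If the claim fails, $u_3$ and $y_3/y_1$ are algebraic over the field $\mathbb F$ that these five generate. Let $R(u,r,s)=0$ be the irreducible relation for $u_3$. It involves $r$ or $s$, and by the symmetry between cells 2 and 4 we may assume it involves $r$. By irreducibility, $R_r\not\equiv0$ on $V$.

Differentiating in $\beta_1$ gives

$$R_{u_2}+R_{u_3}\,y_3/y_2+rR_r\,\Gamma_2=0.$$

So $\Gamma_2$ is algebraic over $\mathbb F$. Since $u_1,u_4,r,s$ are algebraically independent over the functions of $u_2$, the function $\Gamma$ is algebraic.

Apply Lemma A.2 to the homogenization of $R$, with $\gamma=\Gamma$, $\kappa=0$, $v=y$, and $\chi=\phi$. It gives $R(u,\lambda r,s)=0$ on the cube. Fix $u_1\ne u_4$ and $u_2$ so that the coefficient of some positive power of $\lambda$ is a nonzero polynomial in $u_3$. This is possible because $s$ is transcendental over the coordinates of the cube. As $\lambda$ is a nonconstant affine function of $\phi(u_3)$, it follows that $\phi$ is algebraic. Then so is $y$, a contradiction. $\square$

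**Lemma A.4 (closed forms).** If $\Omega=\sum_{j,c}P_{j,c}(u)\,\omega_{j,c}$ has polynomial coefficients and is closed on $\mathcal B$, then $P_{1,c}=P_{2,c}=\partial_c\Phi$ for some polynomial $\Phi$.

**Proof.** Put $Q_c=P_{1,c}-P_{2,c}$ and $\eta=\sum_cP_{1,c}\,du_c$. Then

$$-\Omega=\eta-(Q_1y_1+Q_4y_4)\,d\beta_0-(Q_2y_2+Q_3y_3)\,d\beta_1.$$

We must show that $Q=0$ and that $d\eta=0$ as a form on $\mathbb R^4$.

*Step 1: a linear relation.* The form $\Omega$ is invariant under the flow of $\xi=\partial_{\alpha_0}+\partial_{\alpha_1}-\partial_{\beta_0}-\partial_{\beta_1}$. Since it is closed, Cartan's formula shows that $-\Omega(\xi)=\sum_cQ_cy_c$ is constant. On the diagonal $u_1=\dots=u_4$, a nonzero constant would make $y$ rational. Hence

$$\sum_cQ_cy_c=0\quad\text{on }V.\tag{A.1}$$

If $Q=0$, closedness says that $d\eta$ vanishes on the tangent spaces of $V$, that is,

$$d\eta\wedge\sum_c(-1)^c\,du_c/y_c=0\quad\text{on }V.\tag{A.2}$$

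Wedging with a nonzero two-form on a four-dimensional space has rank at least two on one-forms. So if $d\eta\ne0$, (A.2) gives two independent $\mathbb K$-linear relations among the $1/y_c$.

Suppose $y$ is algebraic. By Lemma A.1, every $\mathbb K$-linear relation among the $y_c$, or among the $1/y_c$, extends from $V$ to the cube. Fixing three coordinates in a nontrivial relation would make $y$ rational. Thus $Q=0$ and $d\eta=0$.

From now on $y$ is transcendental. If $Q=0$, Lemma A.3 excludes two independent linear relations, so $d\eta=0$. We assume $Q\ne0$ and derive a contradiction.

*Step 2: an integral identity.* By Lemma A.3, every homogeneous polynomial relation among the $y_c$ over $\mathbb K$ is a multiple of (A.1). Cyclic rotation of the cells preserves $V$, so it carries (A.1) to a multiple of itself. Hence all four $Q_c$ are nonzero.

The $d\alpha_0\wedge d\alpha_1$ component of $d\Omega=0$ is

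$$\sum_{c\in\{1,2\},\,d\in\{3,4\}}(\partial_cP_{1,d}-\partial_dP_{1,c})\,y_cy_d=0.$$

This quadratic form has no squared terms, whereas every nonzero quadratic multiple of (A.1) has one. All its coefficients therefore vanish. Together with $d(d\eta)=0$, this gives polynomials $f_0,f$ with

$$d\eta=f_0(u_1,u_2)\,du_1\wedge du_2+f(u_4,u_3)\,du_4\wedge du_3.$$

Put $L=Q_2y_2+Q_3y_3=-(Q_1y_1+Q_4y_4)$, so that $-\Omega=\eta+L\,d(\beta_0-\beta_1)$. The $d\alpha_1\wedge d\beta_0$ component of $d\Omega=0$ gives

$$\partial L/\partial\alpha_1=f(u_4,u_3)\,y_4y_3.$$

When $\alpha_1=\alpha_0$, relation (A.1) becomes $(Q_1+Q_4)y_1+(Q_2+Q_3)y_2=0$. Both coefficients vanish there by transcendence, so $L=0$ there. Consequently

$$L=\int_{u_1}^{u_4}f\{w,U(w)\}\,y(w)\,dU(w),\qquad U(w)=\psi\{\phi(w)+\phi(u_2)-\phi(u_1)\}.\tag{A.3}$$

Here $f\ne0$, since the two-term relation $L=0$ is not a multiple of (A.1).

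*Step 3: a differential equation.* We show that

$$y'=\gamma y+\kappa,\qquad \gamma\text{ rational},\quad\kappa\text{ constant}.\tag{A.4}$$

This is immediate if $\Gamma$ is rational, so suppose it is not.

Put $e=u_4-u_1$ and $e'=u_3-u_2$. Let $L_0$ be the integral (A.3) with $U,y$ replaced by their linear interpolants $\bar U,\bar y$ between $u_1$ and $u_4$:

$$L_0=e'\int_0^1f(u_1+\tau e,u_2+\tau e')\{(1-\tau)y_1+\tau y_4\}\,d\tau.$$

We expand $L-L_0$ as $e\to0$ with $u_1,u_2$ fixed. Note that $U'(u_1)=r$ and $U''(u_1)=r^2\Gamma_2-r\Gamma_1$. Below, $f$ and its derivative $f_1$ in the first argument are evaluated at $(u_1,u_2)$.

Replacing $y$ by $\bar y$ contributes $-fr\,y''(u_1)e^3/12+O(e^4)$ to $L-L_0$. For $\widetilde f(w,w')=f(w,w')\bar y(w)$, Green's formula gives

$$\int\widetilde f(w,U)\,dU-\int\widetilde f(w,\bar U)\,d\bar U=-\int_{u_1}^{u_4}\!\int_{\bar U(w)}^{U(w)}\partial_w\widetilde f\,dw'\,dw=\frac{e^3}{12}\,y_1(f_1+f\Gamma_1)U''(u_1)+O(e^4).$$

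On the other hand, $L-L_0=M_0y_1+M_1(y_4-y_1)$ for polynomials $M_0,M_1$ in $(u_1,u_2,e,e')$. Unless both vanish, let $d$ be the lowest degree in $(e,e')$ of a term of $M_0$ or $eM_1$. Since $e'=re+O(e^2)$,

$$L-L_0=e^dy_1(m_0+m_1\Gamma_1)+O(e^{d+1}),$$

where $m_0,m_1\in\mathbb R[u_1,u_2,r]$ are not both zero. The leading coefficient is not identically zero, because $\Gamma$ is not rational and $u_2,r$ are algebraically independent over the functions of $u_1$. So $d\ge3$. Comparing coefficients of $e^3$ yields

$$(f_1+f\Gamma_1)(r^2\Gamma_2-r\Gamma_1)-fr\,\frac{y''(u_1)}{y_1}=n_0+n_1\Gamma_1\tag{A.5}$$

for some $n_0,n_1\in\mathbb R[u_1,u_2,r]$, possibly zero.

The factor $f_1+f\Gamma_1$ is not identically zero, again because $\Gamma$ is not rational. Fixing $u_1$ in (A.5) shows that $\Gamma$ is a finite sum $\sum_{i\ge-2}\gamma_i(u)y^i$ with rational $\gamma_i$. Substitute this sum in (A.5), using $y_2=ry_1$, and treat $u_1,u_2,y_1,r$ as independent variables. For $i\ne-1$, the coefficient of $r^{i+2}$ gives

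$$(f_1+f\Gamma_1)\,\gamma_i(u_2)\,y_1^i\ \in\ \mathbb R(u_1,u_2)+\mathbb R(u_1,u_2)\,\Gamma_1.$$

Suppose $\gamma_i\ne0$, where either $i=-2$, or $i$ is the largest exponent and is positive. The left side then contains $y_1^{2i}$ and the right side cannot. Hence $y'=\gamma_0y+\gamma_{-1}$.

Now $y''/y$ contains only the powers $y^0$ and $y^{-1}$. The coefficient of $ry_1^{-2}$ in (A.5) is therefore

$$f\,\gamma_{-1}(u_1)\{\gamma_{-1}(u_2)-\gamma_{-1}(u_1)\}=0.$$

So $\gamma_{-1}$ is constant, which proves (A.4).

*Step 4: contradiction.* Lemma A.2 applied to (A.1) gives, on the whole cube,

$$(Q_1v_1+Q_4v_4)(\chi_4-\chi_1)=-(Q_2v_2+Q_3v_3)(\chi_3-\chi_2).\tag{A.6}$$

The left side is not identically zero. Otherwise $Q_1+Q_4=eT$ for a polynomial $T$, and

$$L=-e\{Ty_1+Q_4y'(u_1)\}+O(e^2),$$

with $T,Q_4$ evaluated at $(u_1,u_2,u_2,u_1)$. But (A.3) gives $L=efy_2+O(e^2)$, so $y_2$ would be rational in $u_2$.

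Fix $u_1,u_4$ so that the left side of (A.6) is a nonzero polynomial in $(u_2,u_3)$. For all but finitely many $u_2$, the function $1/\{\chi(u)-\chi(u_2)\}$ then lies in the span of $1$ and $v(u)$ over $\mathbb R(u)$. Three such functions are linearly dependent over $\mathbb R(u)$. The three constants $\chi(u_2)$ are distinct, so clearing denominators gives a nontrivial polynomial equation for $\chi$.

Thus $\chi$ and $v=1/\chi'$ are algebraic. By (A.4), $y=v\,(\kappa\chi+\text{constant})$ is algebraic too. This is the required contradiction. $\square$

### A.3 Proof of Proposition 2

A *word* is a finite sequence of labels $(j,c)$. For a path $\sigma$ in $\mathcal B$ and a word $W=a_1\cdots a_n$, let

$$W(\sigma)=\int_{t_1<\dots<t_n}\omega_{a_1}(dt_1)\cdots\omega_{a_n}(dt_n),$$

and extend linearly to combinations of words. These integrals form the *signature* of the path in $\mathbb R^8$ with increments $\omega_{j,c}$.

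We use the following standard facts (Chen, 1957; Friz and Victoir, 2010, Chapter 7). Concatenating paths multiplies their signatures, and reversing a path inverts its signature. The product of two word integrals is the integral of the shuffle product of the words. The signatures of continuous bounded-variation paths in $\mathbb R^8$, truncated at length $4k$, form a simply connected nilpotent Lie group $\mathcal N$. The words of length at most $4k$ are linearly independent functions on $\mathcal N$ and generate its polynomial functions.

Let $E_c$ be the sum of the one-letter words $(1,c)$ and $(2,c)$. On a path from $z$ to $z'$ it equals $u_c(z)-u_c(z')$. Polynomials $P(E)$ are formed with the shuffle product. Paths in $\mathcal B$ are piecewise linear and need not be monotone.

*Step 1: path-independent combinations.* Fix $z_0$. We claim that if a combination of words $g$ depends only on the endpoint for paths from $z_0$, then $g=P(E)$ for a polynomial $P$. By Lemma A.1, the claim also implies that a combination vanishing on all such paths is zero.

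We use induction on the maximal word length $n$, the case $n=0$ being trivial. For a loop $\lambda$ at $z_0$, the concatenation rule gives

$$g(\lambda\sigma)-g(\sigma)=g_\lambda(\sigma),\qquad g_\lambda=\sum_{W\ne\emptyset}W(\lambda)\,W^{-1}g.$$

Here $W^{-1}$ deletes the prefix $W$ and annihilates words without that prefix. The combination $g_\lambda$ has length below $n$ and vanishes on all paths from $z_0$. Hence $g_\lambda=0$.

Let $ga^{-1}$ denote deletion of a final letter $a$. The two deletions commute, so $(ga^{-1})_\lambda=0$ for every loop. If $\sigma,\sigma'$ have the same endpoint, the loop $\sigma'\sigma^{-1}$ shows that $ga^{-1}$ agrees on them. By induction, $ga^{-1}=P_a(E)$.

As a function of the endpoint, $g$ has differential $\sum_aP_a\{u(z_0)-u\}\,\omega_a$. This form is closed, so Lemma A.4 gives a polynomial $P$ with $P_{(j,c)}=\partial_cP$. Deletion of a final letter is a derivation of the shuffle product. Every such deletion therefore annihilates $g-P(E)$, which must be constant. This proves the claim.

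*Step 2: attainable signatures.* The signatures of loops at $z_0$ form a subgroup $H$ of $\mathcal N_0=\{E=0\}\subset\mathcal N$. It is path connected because $\mathcal B$ is convex, and hence is a connected Lie subgroup (Yamabe, 1950).

A weak Malcev basis through the Lie algebra of $H$ gives polynomial coordinates on $\mathcal N$. The coordinates beyond $\dim H$ are invariant under left multiplication by $H$, and their common zero set is $H$ (Corwin and Greenleaf, 1990, Section 1.2). On paths from $z_0$, each of them depends only on the endpoint. By Step 1 each is a polynomial in $E$, and so vanishes on $\mathcal N_0$. Thus $H=\mathcal N_0$.

It follows that paths from $z$ to $z'$ attain every element of $\mathcal N$ with $E=u(z)-u(z')$.

*Step 3: records.* The nodes divide a profile into pieces $\sigma_0,\dots,\sigma_\ell$ and a record into words $W_0,\dots,W_\ell$. The probability of the record is $(k!)^4\prod_iW_i(\sigma_i)$. Suppose a linear combination $\Psi$ of these products vanishes on a nonempty open set of profiles.

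That set contains a profile whose transformed margins $z(t)$ are strictly increasing, piecewise linear, and equal to $(t,t,t,t)$ outside an interval $[t_-,t_+]\subset(0,\infty)$ with all nodes in its interior. Indeed, such profiles are uniformly dense.

Include the nodes among the knots and add any further knots in $(t_-,t_+)$. Then $\Psi$ is an analytic function of the interior knot values, each ranging over $\mathcal B$. It vanishes on an open set of these values, and hence everywhere. So $\Psi$ vanishes for every piecewise linear middle section, monotone or not.

By Step 2, $\Psi(s_0,\dots,s_\ell)=0$ for all $s_i\in\mathcal N$ such that

$$\sum_{i=0}^{\ell}E(s_i)=\mathbf 1,\qquad \mathbf 1-\sum_{i<j}E(s_i)\in V\quad(1\le j\le\ell).$$

Write each $s_i$ as an element of $\mathcal N_0$ times the signature of the straight segment with cause-1 increments $E(s_i)$ and cause-2 increments zero. With the $\mathcal N_0$ factors fixed, $\Psi$ is polynomial in the $E(s_i)$. Since no nonzero polynomial vanishes on $V$, the second condition can be dropped.

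Scaling both coordinates of each cell $c$ by $\lambda_c\neq0$ multiplies $\Psi$ by $\prod_c\lambda_c^k$. By scaling and continuity, the first condition can be dropped as well. Hence $\Psi$ vanishes on $\mathcal N^{\ell+1}$, and its coefficients are zero. $\square$

### A.4 Random changes of clock

The next lemma uses a random increasing sequence whose subsequences of equal length have nearly the same law. Such sequences also appear in Jakobsen, Sørensen, and Conitzer (2016).

**Lemma A.5.** Fix $k$, a grid with intervals $I_0,\dots,I_\ell$, finitely many pairs $(C_l,m_l)$ satisfying Assumption 1 with record laws $\mathbf P_l$, and $\varepsilon>0$. There is an integer $M$ with the following property. Let $\nu_{ij}$, for $0\le i\le\ell$ and $1\le j\le M$, be atomless laws on disjoint time intervals arranged in lexicographic order. After a suitable random change of clock, the data law under each pair is within $\varepsilon$ in total variation of

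$$\sum_\varrho\mathbf P_l(\varrho)\,\Lambda_\varrho.$$

The law $\Lambda_\varrho$ does not depend on $l$. It gives the labels the order in record $\varrho$ and draws the times from a mixture of products of distinct $\nu_{ij}$. An event that $\varrho$ places in $I_i$ receives first index $i$.

**Proof.** Take a continuous law $\mu$ with full support that dominates all the margins. Divide each $I_i$ into $N$ bins of equal $\mu$-mass. The data have densities relative to products of $\mu$. For large $N$, each data law is therefore within $\varepsilon/2$ of a histogram law with the same record probabilities, in which events occupy distinct bins and are independently $\mu$-distributed within them.

We next construct a random increasing map $\iota:\{1,\dots,N\}\to\{1,\dots,M\}$. Fix $\delta>0$. For each $A\subset\{1,\dots,N\}$, let $g_A$ map the $|A|$-subsets of $\{1,\dots,M\}$ to $[0,1]$. If $M$ is large enough in terms of $N$ and $\delta$, Ramsey's theorem gives an $N$-subset on which every $g_A$ oscillates by at most $2^{-N}\delta$. Its increasing enumeration satisfies

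$$\sum_A\{g_A(\iota A)-g_A(\iota\{1,\dots,|A|\})\}\le\delta.$$

By the minimax theorem, some random $\iota$ satisfies this bound in expectation for all families $(g_A)$. The law of $\iota A$ is then within $\delta$ of a law depending only on $|A|$.

Take $\delta=\varepsilon/\{2(\ell+1)\}$ and independent copies $\iota_0,\dots,\iota_\ell$. On bin $j$ of $I_i$, use the increasing map that carries normalized $\mu$ to $\nu_{i,\iota_i(j)}$. Applying the resulting map to all latent times preserves the copula, the continuity of the margins, and the curve traced by the profile. Given the occupied bins, the transformed histogram law is within $\varepsilon/2$ of a law that depends only on the record. $\square$

### A.5 Proof of Theorem 1

*Sufficiency.* If $C$ is algebraic, take $R$ from Lemma A.1 and multiply it by $\prod_cu_c(1-u_c)$. Then $\int R(\pi)^2\,d\pi_1$ vanishes under the model. It is nonzero for strictly decreasing cell survivals that pass through a point with $R\ne0$.

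If $\phi'=-p/q$, let $T$ be a polynomial divisible by $\prod_cu_c(1-u_c)$. Differentiating (2.3) along a profile gives

$$\int T(\pi)\sum_c(-1)^cp(\pi_c)\prod_{d\ne c}q(\pi_d)\,d\pi_c=0.$$

For $\pi_1=e^{-2t}$ and $\pi_2=\pi_3=\pi_4=e^{-t}$, the sum $\sum_c(-1)^c\phi(\pi_c)$ is not constant. By the Weierstrass approximation theorem, the integral is then nonzero for some $T$. In both cases Lemma A.0 gives a restriction that uses only the order of the durations.

*Necessity.* Suppose Condition D fails and $h$ is a moment restriction. Put $n=4k$. After symmetrizing within cells, we may write $h=h(W,\tau_1,\dots,\tau_n)$, where $W$ is the word of labels and $\tau_1<\dots<\tau_n$ are the times.

Take four cell laws for which $Eh\ne0$, and let $\nu$ be the average of their duration laws. After a possible change of sign, there are $W_0$ and $a>0$ such that $h(W_0,\cdot)\ge2a$ on a set of increasing tuples with positive $\nu^n$-measure.

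Choose a grid with $n$ intervals. Let $\varrho_0$ be the record with word $W_0$ and one event in each interval. By Proposition 2, there are finitely many profiles $m_l$ and real numbers $b_l$ such that $\sum_lb_l\mathbf P(m_l)$ is the unit mass at $\varrho_0$. Fix $\varepsilon>0$ and take $M$ from Lemma A.5.

Apply the Lebesgue density theorem in the quantile scale of $\nu$. It gives $n$ small ordered intervals with the following property: when each is divided into $M$ parts of equal $\nu$-mass, $h(W_0,\cdot)$ has average at least $a$ over every product of one part from each. Let the $\nu_{ij}$ be $\nu$ conditioned on these parts. Then $\int h\,d\Lambda_{\varrho_0}\ge a$.

The mean of $h$ is zero under every change of clock of every $m_l$. Lemma A.5 therefore gives

$$0\ \ge\ a-2\varepsilon\|h\|_\infty\sum_l|b_l|.$$

The $b_l$ do not depend on $\varepsilon$, so this fails for small $\varepsilon$. $\square$

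### A.6 Proof of Theorem 2

The knot values of the profile in Step 3 of A.3 can be perturbed freely within the support of $G$. Hence, for any polynomial $S$ not identically zero on $V$, some profile in the support has $\int S(\pi)^2\,dF_{1,1}>0$. This integral is continuous in the profile by Lemma A.0, so its $G$-mean is positive. In the same way, $E_GI>0$.

(i) Suppose $\theta\ne\theta_0$ and a profile law $G'$ reproduce the record distribution. Then $E_{G'}D=0$ and $E_{G'}I>0$, contrary to Proposition 1.

(ii) Let $R$ be a nonzero polynomial of least degree vanishing on $V=V_{\theta_0}$, and put

$$S=|\nabla R|^2(u_1-u_2)(u_1-u_4)\prod_cu_c(1-u_c).$$

By minimality and analyticity, $S$ does not vanish identically on $V$. Multiply $R$ by $\prod_cu_c(1-u_c)$ to obtain $R_0$. Take $k$ large enough that Lemma A.0 applies to $\int R_0(\pi)^2\,dF_{1,1}$ and $\int S(\pi)^2\,dF_{1,1}$. Their true means are zero and some $a>0$.

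Suppose $\theta_i\in\Theta_k\setminus\{\theta_0\}$ converge to $\theta_0$. Matching the two means gives points $u^i\in V_{\theta_i}$ with $R(u^i)=0$ and $S(u^i)^2\ge a/2$. A subsequence converges to a point $u^*$ with $S(u^*)\ne0$. Continuity of the copulas gives $u^*\in V$.

Since $\nabla R(u^*)\ne0$, the hypersurfaces $\{R=0\}$ and $V$ coincide near $u^*$. So eventually $u^i\in V_{\theta_0}\cap V_{\theta_i}$, with $u^i_1\ne u^i_2$ and $u^i_1\ne u^i_4$. Proposition 1 of Akhmedov (2026) states that, for ordered generators, a table with both contrasts nonzero satisfies (2.3) at no more than one parameter. This is a contradiction.

(iii) Let $\bar{\mathbf P}$ be the true record distribution. Within the hyperplane of vectors summing to one, we claim that $\bar{\mathbf P}$ is interior to the convex hull of $\{\mathbf P_{\theta_0}(m):m\in\operatorname{supp}G\}$. Otherwise some nonzero linear functional is nonnegative on this set and has mean zero. By continuity it vanishes on the support, contrary to Proposition 2.

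Thus $\bar{\mathbf P}$ is interior to the hull of finitely many vectors $\mathbf P_{\theta_0}(m_l)$. By continuity in $\theta$, a fixed neighborhood of $\bar{\mathbf P}$ stays in the hull of the $\mathbf P_\theta(m_l)$ for $\theta$ near $\theta_0$. $\square$

### A.7 Proof of Theorem 3

Use the empty grid. By Proposition 2, finitely many profiles in $\mathcal M$ have record laws at $\theta_0$ that span a full-dimensional simplex. For some $\delta>0$, its barycenter is also a mixture of their record laws at every $\theta$ with $|\theta-\theta_0|<\delta$.

Apply Lemma A.5 to these profiles at both parameter values. We obtain two laws on $\mathcal M$ whose one-stratum data laws, at $\theta_0$ and $\theta$ respectively, are within $2\varepsilon$. For $K$ independent strata they are within $2K\varepsilon$. The average power under the second law is thus at most $\alpha+2K\varepsilon$. Let $\varepsilon\downarrow0$. $\square$

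### A.8 Proofs of Propositions 3 and 4

For Proposition 3, put $o_c=(1-\pi_c)/\pi_c$, so that $e^{\phi_\theta(\pi_c)}=1+(1-\theta)o_c$. Equation (2.3) becomes

$$o_1+o_3-o_2-o_4+(1-\theta)(o_1o_3-o_2o_4)=0.$$

The probability that the failed set is $A$ equals $\prod_c\pi_c\prod_{c\in A}o_c$. Multiplying the display by $\prod_c\pi_c$ gives the moment equation. Boundary values follow by continuity.

As a function of $x=\phi_\theta(\pi_c)$, the odds $(e^x-1)/(1-\theta)$ are strictly log-concave. The sign condition therefore gives $o_1o_3\le o_2o_4$, strictly with positive probability. Hence $EY<0$. Since $XY=0$, the central limit theorem gives (3.1). $\square$

For Proposition 4, let $P_d$ be the degree-$d$ Chebyshev truncation of $\phi$ on $\mathcal U$. By analyticity, $P_d$ converges geometrically on a complex neighborhood of $\mathcal U$. Cauchy's inequality gives $|P_d^{(j)}(u)|/j!\le AB^j$ on $\mathcal U$, for constants $A$ and $B\ge1$ independent of $d$.

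Take $d=\lfloor k/B^2\rfloor$, and let $\widehat\phi_k$ be the unbiased estimator of $P_d(u)$. The bias bound follows. In terms of the $k$ Bernoulli indicators $\zeta_i$,

$$\widehat\phi_k=\sum_{j=0}^d\frac{P_d^{(j)}(u)}{j!}\binom kj^{-1}\sum_{|S|=j}\prod_{i\in S}(\zeta_i-u),$$

because both sides are symmetric and unbiased for the same polynomial. Orthogonality and $\binom kj\ge(k/j)^j$ give

$$\operatorname{Var}\widehat\phi_k\le A^2\sum_{j=1}^d\left(\frac{B^2j}{4k}\right)^j\le\frac{A^2B^2}{k}\sum_{j\ge1}j4^{-j}.\qquad\square$$

### A.9 Proof of Corollary 1

The Ali–Mikhail–Haq copula is rational, and the Clayton and Joe copulas are algebraic at rational $\theta$.

Conversely, Condition D implies that $\phi'$ is algebraic, since $\partial_uC/\partial_vC=\phi'(u)/\phi'(v)$. At each endpoint, a nonzero algebraic function is asymptotic to a constant times a rational power of the distance to that endpoint. This excludes irrational Clayton parameters and all Gumbel parameters above one at $u=0$, and irrational Joe parameters at $u=1$. For Frank, $\phi'(u)=-\theta/(e^{\theta u}-1)$ is transcendental. $\square$
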